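# Private Near Neighbor Counting with Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the records that lie near a query point is the basic operation behind local averaging, density estimation and nearest neighbor rules. Under differential privacy, the existing data structures for high-dimensional Euclidean data may count points out to $c$ times the query radius, and they still incur a multiplicative error and an additive error polynomial in the sample size $n$. We determine the optimal error for every $c>\sqrt3$. We give a polynomial-time, purely $\varepsilon$-differentially private data structure with additive error $O_c(\log n/\varepsilon)$, no multiplicative error, and no dependence on the dimension. We also prove a lower bound of $\Omega(\log n/(c^2\varepsilon))$, which holds even if the answers may be off by a constant factor, each answer need only be correct with probability $2/3$, and privacy is relaxed to $(\varepsilon,1/n)$.

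## 1 Introduction

We study the private release of local counts of a dataset $x$ of at most $n$ records in $\mathbb R^d$. A curator publishes one differentially private data structure. An analyst then uses it to estimate $x(B(q,1))$, the number of records within unit distance of a point $q$.

Exact balls require polynomial error in general [17, 12], so it is standard to leave the boundary ambiguous. For a factor $c>1$, records within distance $1$ must be counted, records beyond distance $c$ must not, and records in the *ring* between the two are optional. A data structure has **error $E$** if its answers satisfy
$$
\Pr\big[\,x(B(q,1))-E\ \le\ \widehat y(q)\ \le\ x(B(q,c))+E\,\big]\ \ge\ 2/3 \tag{1}
$$
for every dataset of size at most $n$ and every $q\in\mathbb R^d$.

Andoni, Indyk, Mahabadi and Narayanan [2] obtained a dimension-free additive error of order $n^{\rho}$ with $\rho=O(1/c^2)$, together with a multiplicative error $1+o(1)$. This leaves open whether a power of $n$ is necessary in Euclidean space and, if it is not, what the optimal error is.

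There are two difficulties. First, a high-dimensional ball meets polynomially many cells of a locality-sensitive partition, and every cell contributes noise. The cells should therefore depend on the data, and choosing them consumes privacy. Second, the ring may be almost empty while the ball holds many records. Guarantee (1) then leaves no room for even a small relative error.

We address the first difficulty by privately covering the data with heavy, overlapping clusters. We address the second by showing that a constant number of noisy counts accounts for the whole ball, except for a remainder proportional to the mass of the ring. The slack in (1) pays for estimating that remainder.

**Contributions.**

1. For every $c>\sqrt3$, we achieve (1) with $E=O_c(\log n/\varepsilon)$, under pure privacy and in polynomial time (Theorem 2.6).
2. For every $c>1$, we prove a lower bound of order $\log n/(c^2\varepsilon)$ (Theorem 3.1). The optimal error for $c>\sqrt3$ is thus $\Theta_c(\log n/\varepsilon)$, with or without multiplicative error, and for every $\delta\in[0,1/n]$.
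3. We develop two tools for the upper bound. One is a geometric labeling theorem with lists of constant size (Theorem 2.4). The other is a purely private greedy procedure that leaves $O(\log n/\varepsilon)$ records in every candidate set (Lemma A.2).

**Related work.** Huang and Yi [12] obtain logarithmic error for approximate range counting in fixed dimension, with exponential dependence on that dimension. Aumüller, Boninsegna and Silvestri [3] simplify the structure of [2] and improve its utility at the cost of space and query time. Their additive error remains a power of $n$.

General query release under pure privacy has error of order $\sqrt n$ up to logarithms [7]. The PREM mechanism of Ghazi et al. [8] has polylogarithmic additive error when a relative error $\zeta$ and a positive $\delta$ are allowed. Combined with the reduction in Lemma 2.2, it gives additive error $\widetilde O(\log^3 n\,\log^{3/2}(1/\delta)/(\zeta\varepsilon))$ and multiplicative error $1\pm\zeta$ for every $c>1$. This is the strongest bound that we can extract from the literature. For $c>\sqrt3$ we remove both $\zeta$ and $\delta$ and reach the optimal order.

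Our proofs borrow several ideas. Private greedy covering goes back to Gupta et al. [10], and Jones, Nguyen and Nguyen [13] run it over increasing radii for clustering. Ghazi et al. [9] showed that subsampling turns its one-sided privacy into pure privacy. We add a schedule of passes that controls every candidate set on the full dataset. We also use random pivoting [1], the growth argument for enclosing balls [4], and random Fourier features [19]. Noisy histograms of quantized sketches appear in private density estimation [20]. The inequality that produces $\sqrt3$ is a relative of the Markov type inequality for Hilbert space [5]. The lower bound uses the noisy hypercube, as do lower bounds for locality-sensitive hashing [16, 18].

**Notations.** $B(q,r)$ is the closed Euclidean ball, and $x(S)$ is the number of records in $S$, counted with multiplicity. We assume $n\ge4$ and $0<\varepsilon\le1$. Unless stated otherwise, constants and degrees of polynomials depend only on $c$. Running times assume exact real arithmetic.

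## 2 Near Neighbor Counts using Private Clusters and Short Lists

We first fix the privacy model and reduce the problem to a finite universe.

**Definition 2.1 (Differential privacy [6]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(x)\in O]\le e^\varepsilon\Pr[\mathcal M(x')\in O]+\delta$ for all events $O$ and all datasets $x,x'$ that differ by adding or removing one record. It is $\varepsilon$-private if $\delta=0$.

Throughout this section $c>\sqrt3$. Fix $\eta\in(0,1/25]$ such that $c'\triangleq\sqrt{3+21\eta}<c$.

**Lemma 2.2 (Finite universe).** There are a set $\mathcal X$ of $n^{O(1)}$ vectors of norm $O(1)$ in dimension $O(\log n)$, and an efficiently computable random map $\Phi:\mathbb R^d\to\mathcal X$, with the following property. For any $p,q$, with probability at least $1-1/(20n)$,
$$
\|p-q\|\le1\Rightarrow\|\Phi p-\Phi q\|\le1,\qquad \|p-q\|>c\Rightarrow\|\Phi p-\Phi q\|>c'.
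$$

The map does not depend on the data. At a cost of $1/20$ in failure probability, we may therefore assume that records and queries lie in $\mathcal X$ and that the outer radius is $c'$.

A *cluster* $W$ consists of a center $z_W$, a radius $\rho_W\le 1$ and a set $A_W\subseteq\mathcal X\cap B(z_W,\rho_W)$. Its mass and its effective squared distance from $q$ are
$$
m_W\triangleq x(A_W),\qquad D_q(W)\triangleq\|q-z_W\|^2+\rho_W^2 .
$$
The next result produces clusters that behave like single heavy points with respect to all nearby queries.

**Proposition 2.3 (Private clusters).** There is $K=K(\eta)$ with the following property. For every $\zeta\in(0,1)$ there is a constant $C_0$ such that, for every $L\ge C_0\log n/\varepsilon$, an $\varepsilon$-private polynomial-time algorithm outputs a family of clusters. Every point of $\mathcal X$ lies in at most $K$ of them. With probability at least $19/20$:

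1. every cluster has $m_W\ge L$;
2. whenever $\|q-z_W\|\le2$, all but $\zeta m_W$ of the records $p\in A_W$ satisfy $\big|\,\|p-q\|^2-D_q(W)\big|\le\eta$;
3. for every $q\in\mathcal X$, all but $C_0L$ of the records in $B(q,1)$ lie in a cluster with $D_q(W)\le3+6\eta$.

Adding up noisy cluster masses is not enough, because the clusters overlap and a ball may contain very many of them. The following geometric result lets us count most of their union at once.

**Theorem 2.4 (Short lists).** Let $c_0=\sqrt{3+8\eta}$. Let $P,Q$ be finite subsets of a Euclidean space, and let $w$ assign positive weights to $P$. A randomized polynomial-time algorithm assigns lists of labels $\Lambda(p)$ and $\Lambda(q)$ to all $p\in P$ and $q\in Q$. For a constant $C_1=C_1(\eta)$:

1. every list has at most $C_1$ labels;
2. if $\Lambda(p)\cap\Lambda(q)\ne\emptyset$, then $\|p-q\|\le\sqrt3$;
3. for every $q\in Q$,
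$$
\mathbb E\,w\big(\{p:\|p-q\|\le1,\ \Lambda(p)\cap\Lambda(q)=\emptyset\}\big)\le C_1\,w\big(\{p:1<\|p-q\|\le c_0\}\big).
$$

We now assemble the estimator. Set
$$
a=1+3\eta,\qquad b=a(3+8\eta)\le3+18\eta .
$$
Represent each cluster by the point $(z_W,\rho_We_W)$, where the $e_W$ are new orthonormal coordinates, and each query by $(q,0)$. Their squared distance is $D_q(W)$. Rescale by $a^{-1/2}$ and apply Theorem 2.4, with noisy cluster masses as weights.

Fix a query $q$. Call $W$ *covered* if $\Lambda(W)\cap\Lambda(q)\neq\emptyset$, and let $S$ be the union of the sets $A_W$ over covered clusters. Define two continuous functions, linear between the indicated ranges:

- $r_0$ equals $1$ on $[a,b]$ and $0$ outside $[a-\eta,b+\eta]$;
- $\psi$ equals $1$ on $[0,1]$, equals $1/2$ on $[1+\eta,b+2\eta]$, and equals $0$ on $[b+3\eta,\infty)$.

Let $r(W)=1$ if $W$ is uncovered and $D_q(W)\le a$, and let $r(W)=r_0(D_q(W))$ otherwise. Our target is
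$$
Y\triangleq x(S)+\sum_W r(W)\sum_{\text{records }p\in A_W}\phi(p),\qquad
\phi(p)\triangleq\frac{\psi(\|p-q\|^2)-\mathbf 1_S(p)}{\max\{1,\sum_{W:\,p\in A_W}r(W)\}} . \tag{2}
$$
Informally, the second term restores the near records that $S$ misses. It also gives weight about $1/2$ to records in the ring, which keeps $Y$ away from both ends of the interval allowed by (1). This term can be estimated from constant-size summaries of the records.

**Lemma 2.5 (Constant-size sketches).** For every $\alpha>0$ there is an alphabet $\Sigma$ whose size depends only on $c$ and $\alpha$, with the following property. Given the clusters and lists, one can efficiently sample a map $\sigma:\mathcal X\to\Sigma$ and decoders $\widehat\phi_q:\Sigma\to[-1,1]$ such that $\mathbb E|\widehat\phi_q(\sigma(p))-\phi(p)|\le\alpha$ for all $p,q\in\mathcal X$.

Give each point of $\mathcal X$ all the labels of the clusters that contain it. The mechanism makes four releases, each with privacy budget $\varepsilon/4$:

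1. the clusters of Proposition 2.3;
2. their masses;
3. for each nonempty set $\Theta$ contained in some $\Lambda(q)$, the number $N(\Theta)$ of records that carry every label in $\Theta$;
4. for each cluster $W$ and each $s\in\Sigma$, the number $N(W,s)$ of records in $A_W$ with sketch $s$.

The last three releases use Laplace noise. Writing $\widetilde N$ for the noisy counts, the answer is
$$
\widehat y(q)=\sum_{\emptyset\ne\Theta\subseteq\Lambda(q)}(-1)^{|\Theta|+1}\widetilde N(\Theta)+\sum_W r(W)\sum_{s\in\Sigma}\widetilde N(W,s)\,\widehat\phi_q(s). \tag{3}
$$

**Theorem 2.6 (Logarithmic error).** For every $c>\sqrt3$, the parameters can be chosen so that this mechanism is $\varepsilon$-private and satisfies (1) with $E=O_c(\log n/\varepsilon)$ in every dimension $d$. Its construction and query times are polynomial in $n$ and $d$.

## 3 Optimality Properties

A single count can be released with error $O(1/\varepsilon)$. So can every cell of a histogram, if each answer need only be correct with probability $2/3$. One might hope for the same error in (1). The next result shows that the logarithm is unavoidable.

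**Theorem 3.1 (Lower bound).** There is an absolute constant $\kappa>0$ such that the following holds for every $c>1$, every $n\ge n_0(c)$ and some $d=O(\log n)$. Suppose that an $(\varepsilon,\delta)$-private data structure, with $\delta\le1/n$, satisfies
$$
\Pr\big[\tfrac12x(B(q,1))-E\le\widehat y(q)\le2\,x(B(q,c))+E\big]\ge2/3
$$
for all datasets of size at most $n$ in $\mathbb R^d$ and all $q$. Then
$$
E\ge\kappa\min\Big\{\frac{\log n}{c^2\varepsilon},\ \sqrt n\Big\}.
$$

Theorems 2.6 and 3.1 together determine the optimal error.

**Corollary 3.2 (Optimal error).** Fix $c>\sqrt3$. For large $n$, $n^{-1/3}\le\varepsilon\le1$ and $0\le\delta\le1/n$, the smallest error achievable in (1) in all dimensions is $\Theta_c(\log n/\varepsilon)$. Allowing a multiplicative error of up to $2$ does not change this order.

The constant $\sqrt3$ is a real limit for Theorem 2.4.

**Example 3.3 (No short lists below $\sqrt3$).** Let $P$ and $Q$ be the even and odd vertices of $\{0,1\}^d$. Every distance between them is $1$ or at least $\sqrt3$, so all rings are empty when $c_0<\sqrt3$. Bounded lists that meet only within distance $c_0$, and that satisfy property 3, would describe the adjacency matrix exactly. By inclusion–exclusion, that matrix would have bounded $\gamma_2$ factorization norm. This norm is at least the average singular value, which is $\Theta(\sqrt d)$; see also [11].

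We do not determine the optimal error for $c\le\sqrt3$. The constants in Theorem 2.6 come from Ramsey's theorem and are very large, and our running time is a much larger polynomial than those of [2, 3].

## Appendix A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.2.** For independent standard Gaussian vectors $g_j$, let
$$
\Psi(p)=m^{-1/2}\big(e^{\mathrm i\langle g_j,p\rangle/s}\big)_{j\le m}\in\mathbb C^m .
$$
Then $\|\Psi p-\Psi q\|^2$ is an average of $m$ independent variables in $[0,4]$. Their mean is $F(\|p-q\|)$, where $F(u)=2-2e^{-u^2/(2s^2)}$.

The function $F$ is increasing, and $F(c)/F(1)\to c^2$ as $s\to\infty$. Fix $s$ and $\nu>0$ with $F(c)-\nu>c'^2(F(1)+\nu)$. By Hoeffding's inequality, $m=O(\log n)$ makes the deviation from the mean at most $\nu/2$ with the required probability. Rounding each phase to one of a sufficiently large constant number of values changes squared distances by at most $\nu/2$. The rounded vectors take $e^{O(m)}=n^{O(1)}$ values. Dividing by $\sqrt{F(1)+\nu}$ gives $\Phi$. ∎

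The proof of Proposition 2.3 relies on two lemmas. Let $h=\lceil2/\eta\rceil$. Call a sequence of vectors in the unit ball *homogeneous* if all inner products between distinct members lie in one interval of length $\eta$. Since $[-1,1]$ is a union of $h$ such intervals, Ramsey's theorem finds long homogeneous subsequences in every sufficiently long sequence.

**Lemma A.1 (Homogeneous vectors).** If $e,u_1,\dots,u_h$ are homogeneous and $\bar u=h^{-1}\sum_iu_i$, then $\langle\bar u,e\rangle\ge\|\bar u\|^2-2\eta$.

*Proof.* Let $\gamma\ge-1$ be the smallest pairwise inner product. Then $\langle\bar u,e\rangle\ge\gamma$, while $\|\bar u\|^2\le1/h+(1-1/h)(\gamma+\eta)\le\gamma+2\eta$. ∎

For the second lemma, consider $N$ candidates. Each has an *active set* in $\mathcal X$, determined by the acceptance decisions made so far. Active sets only shrink. Accepting a candidate records its current active set and then empties it. Every point of $\mathcal X$ lies in at most $K$ recorded sets.

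**Lemma A.2 (Private greedy selection).** Let $\ell\ge1$, $L\ge K\ell$ and $R=\lceil\log_2\log_2n\rceil$. There is a $(2K\ell/L)$-private procedure that makes $R$ passes over the candidates and, with probability at least $1-4NRe^{-\ell}$, has two properties. Every recorded set contains at least $L$ records, and every final active set contains at most $2048L$ records.

*Proof.* Run passes $i=R,R-1,\dots,1$. Pass $i$ uses
$$
\pi=2^{-i}K\ell/L,\qquad\theta=2^{-2^{i-1}}/16,\qquad\lambda=(1+\theta)^{1/K},\qquad\tau=8K\ell/\theta .
$$
Draw a fresh sample $U$ that contains each record independently with probability $\pi$. Scan the candidates in a fixed order, and accept a candidate with active set $V$ with odds $\lambda^{U(V)-\tau}$. Release only the decisions.

*Privacy.* Condition on earlier passes, and let $\mathbb P_U(o)$ be the probability of a sequence of decisions $o$ given $U$. Adding a record $p$ to $U$ cannot increase the probability of a rejection. It increases the probabilities of at most $K$ acceptances in $o$, each by a factor at most $\lambda$. Hence
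$$
\mathbb P_{U+p}(o)\le(1+\theta)\,\mathbb P_U(o). \tag{4}
$$
After averaging over the sample, adding $p$ to $x$ multiplies the probability of $o$ by a factor in $[1-\pi,1+\pi\theta]$. Since $\pi\le1/2$, the pass is $2\pi$-private. Summing over passes gives the privacy claim.

*Accuracy.* By (4) and Bayes' rule, conditionally on $o$ and on the status of all other records, a record belongs to $U$ with probability at most $(1+\theta)\pi$. Thus, for any set $V$ determined by $o$, the count $U(V)$ is conditionally dominated by a binomial variable with parameters $x(V)$ and $(1+\theta)\pi$. A Chernoff bound gives, except with probability $e^{-\ell}$,
$$
U(V)\le(1+\theta)^2\pi x(V)+2\ell/\theta . \tag{5}
$$

Fix a candidate. Let $V_0\supseteq V_1\supseteq V_2$ be its active sets at the start of the pass, when it is tested, and at the end of the pass. Except with probability $4e^{-\ell}$, all of the following hold:

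- inequality (5) for $V_1$ and for $V_0\setminus V_2$;
- $U(V_0)\ge(1-\theta)\pi x(V_0)-\ell/\theta$, by a Chernoff bound for the fixed set $V_0$;
- acceptance implies $U(V_1)\ge\tau/2$, and rejection implies $U(V_1)\le3\tau/2$, because $\lambda^{-\tau/2}\le e^{-\ell}$.

If the candidate is accepted, then $\tau/2\le2\pi x(V_1)+\tau/4$. This gives $x(V_1)\ge\tau/(8\pi)\ge L$.

Whatever the decision, $U(V_2)\le3\tau/2$. Comparing the bounds on $U(V_0)$ and $U(V_0\setminus V_2)$ yields
$$
x(V_2)\le4\theta\,x(V_0)+2\tau/\pi=4\theta\,x(V_0)+16\cdot2^iL/\theta .
$$
Put $\beta_i=1024\cdot2^i\,2^{2^i}L$. If $x(V_0)\le\beta_i$, each term on the right is at most $\beta_{i-1}/2$. Since $\beta_R\ge n$ and $\beta_0=2048L$, induction and a union bound finish the proof. ∎

**Proof of Proposition 2.3.** Choose $K$ so that any $K$ vectors in the unit ball contain $h+1$ homogeneous ones. Let
$$
J=\lceil(9/\eta)^2\rceil,\qquad t=J^{-1/2},\qquad\rho_j=t\sqrt j,\qquad L_j=(6144/\zeta)^{j-1}L .
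$$
Let $\mathcal Z\supseteq\mathcal X$ be a $t^2$-net of a ball of constant radius that contains every point within distance $1$ of $\mathcal X$. In dimension $O(\log n)$, a scaled integer grid gives such a net of polynomial size.

For $j=1,\dots,J$, apply Lemma A.2 with parameter $L_j$ to the candidates $(y,z)\in\mathcal X\times\mathcal Z$. Acceptance creates a cluster $W$ with anchor $y_W=y$, center $z$, radius $\rho_j$, and the active set as $A_W$. A point $p$ is active for $(y,z)$ if

- $\|p-y\|\le1$ and $\|p-z\|\le\rho_j$;
- $p$ lies in fewer than $K$ clusters; and
- every cluster $W$ that contains $p$ has $y_W\ne y$ and $D_y(W)>3+6\eta$.

The hypotheses of Lemma A.2 hold. With $\ell=O(\log n)$, all stages succeed with probability at least $19/20$. The total privacy cost is at most $4K\ell/L\le\varepsilon$. Assume success from now on. Property 1 is immediate.

*Property 2.* Let $W$ be created from $(y,z)$ in stage $j\ge2$, and let $u$ be a unit vector parallel to $q-z$. A point $p\in A_W$ with $\langle p-z,u\rangle>2t$ satisfies $\|p-z-2tu\|^2\le\rho_j^2-4t^2$. If $z'$ is a net point within $t^2$ of $z+2tu$, it follows that $\|p-z'\|^2\le\rho_j^2-t^2=\rho_{j-1}^2$. Every such point was therefore active for $(y,z')$ at the end of stage $j-1$, so there are at most $2048L_{j-1}$ such records.

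The same bound applies to the records with $\langle p-z,u\rangle<-2t$, and to those with $\|p-z\|\le\rho_{j-1}$. The three classes contain at most $\zeta L_j\le\zeta m_W$ records in total. All other records in $A_W$ satisfy
$$
\big|\,\|p-q\|^2-D_q(W)\big|\le t^2+4t\|q-z\|\le9t\le\eta .
$$
For $j=1$, this inequality holds for every point of $A_W$.

*Property 3.* Property 2 with $q=y_W$ shows that $D_{y_W}(W)\le1+\eta$ for every cluster. We claim that no point $p$ reaches $K$ clusters.

Otherwise, $h+1$ of them have homogeneous vectors $y_W-p$. Let the earliest be $W$, with anchor $y$, center $z$ and radius $\rho$. Let $y_1,\dots,y_h$ be the other anchors. Put $e=y-p$, $u_i=y_i-p$ and $v=y-z$. Then $\|e-v\|\le\rho$ and $\|v\|^2+\rho^2\le1+\eta$. By Lemma A.1,
$$
\begin{aligned}
\frac1h\sum_iD_{y_i}(W)&\le1+2\rho^2-2\langle\bar u,e-v\rangle\\
&\le1+2\rho^2+4\eta-2\|\bar u\|^2+2\langle\bar u,v\rangle\\
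&\le1+2\rho^2+\tfrac12\|v\|^2+4\eta\ \le\ 3+6\eta .
\end{aligned}
$$
This contradicts the fact that $p$ was active for every $y_i$ after $W$ was created.

Finally, $\rho_J=1$, and at most $2048L_J$ records remain active for the candidate $(q,q)$ of the last stage. By the claim, every other record in $B(q,1)$ lies in a cluster with $y_W=q$ or $D_q(W)\le3+6\eta$. The first alternative implies the second. ∎

The proof of Theorem 2.4 needs one more lemma. A tuple of points is *near* $q$ if it lies in $B(q,1)$, and *admissible* for $q$ if it lies in $B(q,c_0)$.

**Lemma A.3 (Partners).** For every $k$ there are constants $M$ and $\Delta$, depending only on $k$ and $\eta$, with the following property. Given a finite set $Q$ and a finite family of weighted $k$-tuples, one can build in polynomial time a graph of maximum degree $\Delta$ on the tuples. For every $q\in Q$ and $s\ge0$, all but at most $M$ of the near tuples of weight greater than $s$ have an admissible neighbor of weight greater than $s$.

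*Proof.* Insert the tuples in decreasing order of weight. After each insertion, repeat the following step as long as some $y\in Q$ has $M$ inserted near tuples without an admissible neighbor.

Among these tuples, choose $kh+1$ such that, for each position $l\le k$, their vectors $y-T_l$ are homogeneous. Ramsey's theorem guarantees such a choice when $M$ is large enough. Join the chosen tuples into a clique, with anchor $y$.

Each chosen tuple now has an admissible neighbor for $y$. No pair of a tuple and an anchor is used twice, so the process takes polynomial time. The stated property holds because the tuples of weight greater than $s$ form a prefix of the insertion order.

It remains to bound the degree. Suppose that $T$ joins cliques with anchors $y_1,y_2,\dots$ in this order, and number its $kh$ neighbors within each clique. For $j<i$, none of the neighbors from clique $j$ is admissible for $y_i$. Hence there are a position $l$ and $h$ of these neighbors whose $l$-th points are farther than $c_0$ from $y_i$.

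Color the pair $(j,i)$ by $l$, by the numbers of these $h$ neighbors, and by the interval that contains $\langle y_i-T_l,y_j-T_l\rangle$. If $T$ joins sufficiently many cliques, Ramsey's theorem gives $h+1$ indices all of whose pairs have one color. Let $j$ be the first index, let $i$ range over the others, and let $T^1,\dots,T^h$ be the specified neighbors in clique $j$. Put
$$
e=y_j-T_l,\qquad u_i=y_i-T_l,\qquad v_\nu=y_j-T^\nu_l .
$$
Both $(e,(u_i))$ and $(e,(v_\nu))$ are homogeneous, and $y_i-T_l^\nu=u_i-e+v_\nu$. Averaging over $i$ and $\nu$ and using Lemma A.1,
$$
\begin{aligned}
c_0^2&<3-2\langle\bar u,e\rangle-2\langle\bar v,e\rangle+2\langle\bar u,\bar v\rangle\\
&\le3+8\eta-2\big(\|\bar u\|^2+\|\bar v\|^2-\langle\bar u,\bar v\rangle\big)\le c_0^2 .
\end{aligned}
$$
This contradiction bounds the number of cliques that contain $T$. ∎

**Proof of Theorem 2.4.** For a finite set $T$, let $B(z_T,\rho_T)$ be its smallest enclosing ball. Since $z_T$ is a convex combination of points of $T$ on the boundary,
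$$
\max_{t\in T}\|y-t\|^2\ge\rho_T^2+\|y-z_T\|^2\qquad\text{for all }y. \tag{6}
$$
In particular, if $T$ is near $q$, then $\rho_T\le1$ and $\|q-z_T\|\le\sqrt{1-\rho_T^2}$.

*Construction.* An *item* $(A,T,\omega)$ consists of members $A\subseteq P$, generators $T\subseteq P$ and a weight $\omega>0$. It is near or admissible when $T$ is. Its *bin* is $\lfloor2^9\rho_T^2\rfloor$.

Each round starts with items that satisfy $\rho_T\le1$ and $A\subseteq B(z_T,\rho_T+1/8)$. Round $0$ starts with the items $(\{p\},\{p\},w(p))$. A round has four steps.

1. **Merge.** In each bin, repeatedly draw an unmerged item, the pivot, with probability proportional to its weight. Merge it with all unmerged items of that bin whose centers are within $1/8$ of its center. The merged item has the union of their members, the sum of their weights, and the generators of the pivot.
2. **Link.** Apply Lemma A.3 to the merged items of each bin. List each generator set as a tuple, with repetitions if necessary.
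3. **Grow.** For every ordered pair of neighbors $(A,T,\omega)$ and $(A',T',\omega')$, form the item $(A,T\cup T',\min\{\omega,\omega'\})$.
4. **Split.** Process each grown item $(A,T,\omega)$ as follows, while $A\ne\emptyset$ and $\rho_T\le1$. Pass $(A\cap B(z_T,\rho_T+1/8),T,\omega)$ to the next round and delete those members from $A$. If members remain, draw $p\in A$ with probability $w(p)/w(A)$, add it to $T$, and replace $\omega$ by $\min\{\omega,w(A)\}$.

Merged items in one bin have centers more than $1/8$ apart. Averaging (6) over $T$ and $T'$ shows that growing raises the bin by at least $2$. Hence there are at most $257$ rounds.

Each draw in a split raises $\rho_T^2$ by at least $2^{-8}$. Indeed, either the center moves by at least $1/16$ and (6) applies, or the radius grows by at least $1/16$. A split thus has at most $257$ iterations.

It follows that all generator sets have size at most an absolute constant $k$, which fixes $M$ and $\Delta$. In round $i$, every point is a member of at most $\Delta^i$ items. There are $O(|P|)$ items in total.

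*Lists.* The labels are the merged items of all rounds. Let $\Lambda(p)$ consist of those that have $p$ as a member.

Fix $q$ and let $R_q=\{p\in P:1<\|p-q\|\le c_0\}$. Call a merged item *spoiled* if it has a generator in $R_q$. Let $\Gamma$ be the total weight of the spoiled items over all rounds. Let $\Lambda(q)$ consist of the near merged items of weight greater than $\Gamma$ that have no admissible neighbor of weight greater than $\Gamma$. There are at most $M$ of these per bin and round, which proves property 1.

If a merged item with generators $T$ is near $q$, then each of its members is within
$$
\sqrt{1-\rho_T^2}+\sqrt{\rho_T^2+2^{-9}}+\tfrac14\ \le\ \sqrt{2+2^{-8}}+\tfrac14\ <\ \sqrt3 \tag{7}
$$
of $q$. This proves property 2. The same calculation shows that if any constituent of a merged item is near $q$, then the merged item is admissible. Note also that an admissible merged item is either near or spoiled.

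*The spoiled weight.* We show that $\mathbb E\,\Gamma=O(w(R_q))$. Define the *load* of a point as the total weight of the items that it generates.

Merging preserves expected loads. Indeed, pivots are drawn in proportion to weight, so any two items $I,I'$ satisfy
$$
\omega(I')\Pr[I\text{ is the pivot of }I']=\omega(I)\Pr[I'\text{ is the pivot of }I].
$$
Summing over $I'$ shows that the expected weight collected by $I$ as a pivot is $\omega(I)$.

Growing multiplies loads by at most $2\Delta$. Splitting multiplies existing loads by at most $257$. In addition, a draw from $A$ selects $p\in A$ with probability $w(p)/w(A)$ and then adds at most $257\,w(A)$ to its load. Each point takes part in $O(1)$ draws. By induction over the rounds, the expected load of $p$ is always $O(w(p))$. Summing over $p\in R_q$ gives the claim.

*Property 3.* We route each $p\in P\cap B(q,1)$ through near items that have $p$ as a member. The route starts at the initial item of $p$ and ends when $p$ is either covered or dropped.

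At a merge, $p$ moves to the merged item $I$ and is dropped if $I$ is spoiled. Otherwise $I$ is near, and there are three cases.

- If $I\in\Lambda(q)$, then $p$ is covered.
- If $I\notin\Lambda(q)$ and $\omega(I)>\Gamma$, choose an admissible neighbor $I'$ of weight greater than $\Gamma$. It cannot be spoiled, so it is near.
- If $2^{-j-1}\Gamma<\omega(I)\le2^{-j}\Gamma$ for some $j\ge0$, choose an admissible neighbor $I'$ of weight greater than $2^{-j-1}\Gamma$. Drop $p$ if there is none or if the chosen neighbor is spoiled.

If the route has not ended, $p$ moves to the item grown from $(I,I')$ and then to its own piece of the split. It is dropped if a point of $R_q$ is drawn before that piece is passed on. By (7), every member lies in $B(q,1)\cup R_q$. So if $p$ is not dropped, the generators stay near $q$, the radius stays at most $1$, and $p$ reaches the next round. Since the construction terminates, every route ends.

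We claim that in round $i$, an initial or merged item with $\omega\le\Gamma$ receives routed points of total $w$-weight at most $2^i\omega$. This holds in round $0$ and is preserved by merging. Suppose that a grown item of weight at most $\Gamma$ receives points. It must come from the third case, so its weight is at least $\omega(I)/2$, and the bound holds with $2^{i+1}$. A piece of a split either keeps the weight of the grown item or has weight $w(A)$ for a superset $A$ of its members. The claim follows.

We can now bound the weight dropped in round $i$.

- At spoiled merged items, it is at most $2^i\Gamma$.
- For lack of a neighbor, it is at most $M\sum_{j\ge0}2^{i-j}\Gamma$ per bin, by Lemma A.3.
- Because of a spoiled neighbor $I'$, it is at most $2^{i+1}\Delta\Gamma$, since $\omega(I)\le2\omega(I')$.
- In splits, it is at most the sum of $w(A)$ over all draws that select a point of $R_q$. A draw contributes $w(A\cap R_q)$ in conditional expectation, so the expected sum is $O(w(R_q))$.

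There are $O(1)$ rounds and bins, and $\mathbb E\,\Gamma=O(w(R_q))$. This proves property 3. ∎

**Proof of Lemma 2.5.** The value $\phi(p)\in[-1,1]$ is determined by three things: the distance $\|p-q\|^2$, the values $D_q(W)$ for the at most $K$ clusters that contain $p$, and the bits that say which of these clusters are covered. For fixed bits, it is a Lipschitz function of the squared distances, with a constant that depends only on $\eta$ and $K$.

Let $\sigma(p)$ contain:

- a Gaussian projection of $p$ and of each of these centers to constant dimension, clipped and rounded;
- the radii $\rho_W$, which take at most $J$ values;
- a constant-length random hash of each label in each of these lists $\Lambda(W)$.

All the vectors have norm $O(1)$, and there are at most $KC_1$ labels. Take the dimension, the clipping range, the precision and the hash length to be sufficiently large constants. Then, with probability at least $1-\alpha/4$, a decoder that knows $q$ and $\Lambda(q)$ recovers all the bits and estimates the distances well enough to evaluate $\phi(p)$ within $\alpha/2$. Clipping its output to $[-1,1]$ gives expected error at most $\alpha$. ∎

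**Proof of Theorem 2.6.** The three Laplace releases have $\ell_1$-sensitivity at most $K$, $2^{KC_1}$ and $K$. These bounds hold for every outcome of the earlier steps. The lists and sketches depend only on earlier releases and fresh randomness. Composition therefore gives $\varepsilon$-privacy. All steps take polynomial time.

Choose $\zeta=1/(8K)$ and $\alpha=1/(80K(1+4C_1))$, which fixes $\Sigma$. Let $L$ be a sufficiently large constant multiple of $\log n/\varepsilon$. As weights $w_W$, use the noisy masses truncated below at $1$.

With probability at least $9/10$, the conclusions of Proposition 2.3 hold and $m_W/2\le w_W\le2m_W$ for all clusters. Condition on such clusters and weights, fix $q$, and put
$$
G=\sum_Wr_0(D_q(W))\,m_W .
$$

*The target has slack.* Let $v(p)=\min\{1,\sum_{W:\,p\in A_W}r(W)\}$. Then (2) is the sum, over all records, of
$$
g(p)=(1-v(p))\mathbf 1_S(p)+v(p)\,\psi(\|p-q\|^2)\in[0,1].
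$$

First suppose that $\|p-q\|>c'$, so that $\psi$ vanishes. If $p$ lies in a covered cluster $W$, then $D_q(W)\le3a\le b$ and $D_q(W)\ge\|p-q\|^2/2\ge a$. Hence $v(p)=1$. Whether or not $p\in S$, we get $g(p)=0$.

Next suppose that $\|p-q\|\le1$. If $p$ lies in a cluster with $D_q(W)\le a$, then $p\in S$ or $v(p)=1$, so $g(p)=1$. By property 2 of Proposition 2.3, at most $\zeta G$ near records lie in clusters with $a<D_q(W)\le b$. By property 3, at most $C_0L$ other near records remain.

Finally, call a record *intermediate* if $1+\eta\le\|p-q\|^2\le b+2\eta$. Such a record lies in $B(q,c')\setminus B(q,1)$ and satisfies $v(p)/2\le g(p)\le1-v(p)/2$. In every cluster with $r_0(D_q(W))>0$, at least $(1-\zeta)m_W$ records are intermediate. Also $v(p)\ge K^{-1}\sum_{W:\,p\in A_W}r_0(D_q(W))$. So the sum of $v(p)$ over intermediate records is at least $(1-\zeta)G/K$.

Combining the three cases,
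$$
x(B(q,1))-C_0L+\frac G{4K}\ \le\ Y\ \le\ x(B(q,c'))-\frac G{4K}. \tag{8}
$$

*The slack absorbs the noise.* By inclusion–exclusion, the first sum in (3) equals $x(S)$ plus $O(1)$ Laplace variables of scale $O(1/\varepsilon)$.

In the second sum, given the lists, cluster $W$ contributes an expected absolute error of at most
$$
r(W)\big(\alpha m_W+4K|\Sigma|/\varepsilon\big)\le2\alpha\,r(W)m_W ,
$$
because $m_W\ge L$. By Theorem 2.4, the uncovered clusters with $D_q(W)\le a$ have expected total mass at most $4C_1G$. Thus $\mathbb E\sum_Wr(W)m_W\le(1+4C_1)G$, and
$$
\mathbb E|\widehat y(q)-Y|\le\frac G{40K}+O(1/\varepsilon).
$$
By Markov's inequality, $|\widehat y(q)-Y|\le G/(4K)+O(1/\varepsilon)$ with probability at least $9/10$. With (8), this gives $E=C_0L+O(1/\varepsilon)$. Including Lemma 2.2, the total failure probability is at most $1/4$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Let $k=\lfloor4E\rfloor+1$. If $k>\sqrt n$ there is nothing to prove. Otherwise set
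$$
m=\lfloor\sqrt n\rfloor,\qquad d=\lceil16\ln m\rceil,\qquad D=\lfloor d/300\rfloor .
$$
Scale $\{0,1\}^d$ so that Euclidean distance $1$ corresponds to Hamming distance $d/(4c^2)$. Distance $c$ then corresponds to Hamming distance $d/4$. Draw $X_1,\dots,X_m$ independently and uniformly from the cube, and let the dataset contain $k$ copies of each.

Given the published structure, let $f(q)\in[0,1]$ be the probability that its answer at $q$ exceeds $E$. Let $F(p)=\mathbb E f(q)$, where $q$ is obtained from $p$ by flipping each bit independently with probability $1/(8c^2)$. In the Fourier–Walsh basis,
$$
F=\sum_{S\subseteq[d]}\varrho^{|S|}\widehat f(S)\chi_S,\qquad\varrho=1-\frac1{4c^2}.
$$

A perturbed copy of $X_i$ lies within distance $1$ of $X_i$ with probability $1-o(1)$, and $k/2-E>E$. A uniform point lies within distance $c$ of some record with probability at most $me^{-d/8}\le1/m$. Accuracy therefore implies
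$$
\mathbb E F(X_i)\ge\tfrac23-o(1),\qquad\mathbb E\widehat f(\emptyset)\le\tfrac13+o(1). \tag{9}
$$

Write $F=\widehat f(\emptyset)+F_{\rm lo}+F_{\rm hi}$, where $F_{\rm lo}$ collects the degrees $1,\dots,D$. The number of characters of degree at most $D$ is $N_D\le e^{0.023d}\le\sqrt m$ for large $n$.

The low-degree part cannot distinguish the sample from the uniform distribution, however $f$ depends on the sample. Since $\sum_S\widehat f(S)^2\le1$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\Big|\frac1m\sum_iF_{\rm lo}(X_i)\Big|\le\Big(\sum_{1\le|S|\le D}\mathbb E\Big[\frac1m\sum_i\chi_S(X_i)\Big]^2\Big)^{1/2}\le\sqrt{N_D/m}=o(1). \tag{10}
$$

The high-degree part is controlled by privacy. For every $f$, we have $\|F_{\rm hi}\|_2\le\varrho^D$ and $\|F_{\rm hi}\|_\infty\le1+\sqrt{N_D}\le2n^{1/8}$. If the $k$ copies of $X_i$ are removed, the output is independent of $X_i$, and then $\mathbb E|F_{\rm hi}(X_i)|\le\varrho^D$. Group privacy for $k$ records has parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$, and $k\delta\le n^{-1/2}$. On the actual dataset, it follows that
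$$
\mathbb E|F_{\rm hi}(X_i)|\le e^{k\varepsilon}\big(\varrho^D+2n^{-3/8}\big). \tag{11}
$$

Combining (9), (10) and (11),
$$
\tfrac13-o(1)\le e^{k\varepsilon}\big(e^{-D/(4c^2)}+2n^{-3/8}\big).
$$
Since $D=\Theta(\log n)$, we obtain $k\varepsilon=\Omega(\log n/c^2)$ for $n\ge n_0(c)$, with an absolute constant. The bound $E\ge(k-1)/4$ completes the proof. ∎
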